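\documentclass[onecolumn]{IEEEtran}

\usepackage{amssymb,amsthm,mathtools,cite}

\newcommand{\BR}{\mathrm{BR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\tin}{t_{\mathrm{in}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mydef}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the Constant in the Exponential Rate of Fictitious Play: A Doubly Exponential Lower Bound with Thirteen Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous-time fictitious play (FP) is known to approach the Nash equilibria of a regular potential game at the rate $ce^{-t}$ from almost every initial condition. This paper asks how large $c$ can be. Identical-interest games are constructed with $13$ players, at most $m$ actions each, integer payoffs bounded by a polynomial in $m$, and a single equilibrium, which is strict. In these games $c\geq\exp(2^{\Omega(m)})$ for all but a fraction $O(1/m)$ of the initial conditions. From the same initial conditions, and under any tie-breaking rule, discrete-time FP stays far from the equilibrium for $\exp(2^{\Omega(m)})$ rounds, although the payoff table has polynomial size. It is also shown that $c\leq\exp(2^{O(m\log m)})$ in every game with the properties listed. The bounds concern the distance to equilibrium, not the players' incentives to deviate.
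\end{abstract}

\begin{IEEEkeywords}
Game theory, Fictitious play, Best-response dynamics, Regular potential games, Lower bounds
\end{IEEEkeywords}

\section{Introduction}
When a learning rule is used to steer a group of agents to an equilibrium, an asymptotic rate is only part of a guarantee. One also needs to know how long it takes for the rate to set in. We study this question for \emph{fictitious play} (FP) \cite{brown} in \emph{potential games} \cite{MSpot,MSfp}.

Harris \cite{harris} conjectured that continuous-time FP converges exponentially fast in such games, when time is scaled to make the dynamics autonomous. Swenson and Kar \cite{SK}, building on their work with Murray \cite{SMK,SMKreg}, proved that in a regular potential game $\Gamma$, and for almost every initial condition $x_0$,
\begin{equation}\label{eq_rate}
d(\vx(t),NE)\leq ce^{-t}\quad\text{for all }t\geq 0,\qquad c=c(\Gamma,x_0).
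\end{equation}
Their proof waits until the process enters a neighborhood of a strict equilibrium. Thus $\ln c$ is essentially an entry time, and the proof does not bound it. The natural improvement would be to bound $\ln c$ by a polynomial in the size of the payoff table, at least for small integer payoffs and typical initial conditions. After all, players who take turns making profitable deviations reach an equilibrium without visiting any entry of the table twice.

The known lower bounds leave room for such a theorem. They are stated in discrete time, where round $r$ corresponds to $t=\ln r$. Brandt, Fischer and Harrenstein \cite{BFH} showed that the number of rounds can be exponential in the length of the description of the game. Panageas, Patris, Skoulakis and Cevher \cite{PPSC} obtained $2^{\Omega(m\log m)}$ rounds in $m\times m$ identical-interest games with small payoffs. The strongest bound we know of is due to Anagnostides, Panageas, Patris and Sandholm \cite{APPS}. They obtained $(\Omega(2^N))!$ rounds for the follow-the-leader form of FP with $N$ players and two actions each, so with a table of $2^N$ entries. In each of these bounds, $t$ is polynomial in the size of the table.

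Our main result is that no polynomial bound on $\ln c$ exists. We construct identical-interest games with $13$ players, at most $m$ actions each, polynomially bounded integer payoffs, and a unique equilibrium, which is strict. Such games are regular. From all but a fraction $O(1/m)$ of the initial conditions, every FP process is still far from the equilibrium at time $2^{\Omega(m)}$ (Theorem~\ref{thm_main}). Hence both $c$ and the number of rounds of discrete-time FP are doubly exponential in $m$. For potential games with these properties we also prove $\ln c\leq 2^{O(m\log m)}$ (Theorem~\ref{thm_upper}). The lower bound on $c$ is therefore sharp for this class, up to a logarithm in the top exponent.

The difficulty is that regularity leaves FP no pure profile at which to wait. Suppose an $N$-player regular game has an integer potential bounded by $M$. If one pure profile is played for time $\ln(8NM)$, then either some player has a reason to leave it, or it is a strict equilibrium and is played forever. A delay of exponential length along pure profiles thus requires exponentially many switches, so the process must keep returning to the same profiles. The constructions of \cite{PPSC,APPS} follow a path through the table and never return. With two players, returning is obstructed by the improvement principle of Monderer and Sela \cite{MSela}; see also \cite{berger}.

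We make FP run a binary counter. The probability of an action that is no longer played decays like $e^{-t}$, so it records when the action was last used. These time stamps store the state of the counter. They also supply the doubly exponentially separated weights that the counter needs and that small payoffs cannot provide. One further player profits whenever an inequality in a certain list fails. The list has no solution, which removes all equilibria but one. The running counter, however, satisfies the list up to an error that is outweighed by the fading memory of the initial condition.

Two ingredients have precedents. Widely separated weights are a standard way to make influence one-directional in local search \cite{SY}. Etessami and Yannakakis \cite{EY} used repeated squaring to build games in which extremely accurate approximate equilibria are far from all exact ones, and our list of inequalities uses the same idea. The new task is to make FP find such points from most initial conditions and keep moving among them.

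Section~\ref{sec_prelims} fixes notation. Section~\ref{sec_games} constructs the games, and Section~\ref{sec_dynamics} analyzes the counter. Section~\ref{sec_main} proves the lower and upper bounds, and Section~\ref{sec_concl} concludes.

\section{Preliminaries}\label{sec_prelims}
\subsection{Notation}
Each player $p$ has a finite action set $Y_p$. The set of joint mixed strategies is $X:=\prod_p\triangle(Y_p)$, with the Euclidean distance. In a \emph{potential game} there is a function $u$ on pure profiles such that a unilateral deviation changes $u$ and the deviator's payoff by the same amount. In an \emph{identical-interest game} every payoff equals $u$. We write $U:X\to\mathbb{R}$ for the multilinear extension of $u$. Any function on $X$ that is affine in each player's strategy arises in this way.

Let $\BR(x):=\prod_p\arg\max_{x_p'}U(x_p',x_{-p})$. The set $NE$ of Nash equilibria consists of the points with $x\in\BR(x)$. An equilibrium is \emph{strict} if $\BR(x)=\{x\}$. A game is \emph{regular} if all its equilibria are regular in the sense of Harsanyi. We need only the fact that strict equilibria are regular \cite{vandamme}.

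\subsection{Fictitious Play}
We treat continuous and discrete time together by allowing a short delay.

\begin{mydef}\label{def_fp}
A locally absolutely continuous path $\vx:[0,\infty)\to X$ is a \emph{delayed FP process} if, for almost every $t$,
\[
\dot\vx(t)=\beta(t)-\vx(t),\qquad \beta(t)\in\BR(\vx(\theta(t))),
\]
for some $\theta(t)\in[0,t]$ with $t-\theta(t)\leq 2e^{-t}$. It is an \emph{FP process} if $\theta(t)=t$.
\end{mydef}

\emph{Discrete-time FP} starts from $x[1]=x_0$ and sets $x[r+1]=x[r]+(\beta[r]-x[r])/(r+1)$, with any choice of $\beta[r]\in\BR(x[r])$. For $\ln r\leq t<\ln(r+1)$, put $\vx(t)=\beta[r]+re^{-t}(x[r]-\beta[r])$ and $\theta(t)=\ln r$. Since $t-\ln r\leq 1/r\leq 2e^{-t}$, this is a delayed FP process with $\vx(\ln r)=x[r]$.

An action is \emph{played} at time $t$ if $\beta(t)$ gives it positive probability. Statements about play are meant for almost every $t$. If $\mu$ is the probability that a player's current strategy gives to a set of actions, then $\dot\mu\geq-\mu$. Moreover, $\dot\mu=-\mu$ while no action of the set is played, and $\dot\mu=1-\mu$ while only actions of the set are played. We use these facts without comment.

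\section{A Family of Regular Potential Games}\label{sec_games}
Fix integers $n\geq2$ and $\Lambda\geq\Lambda_0n$, where $\Lambda_0$ is a sufficiently large absolute constant. Put
\[
\eps:=1/\Lambda,\qquad h:=\ln\Lambda .
\]
All constants implied by $O(\cdot)$ are absolute. In particular, quantities of size $O(n\eps)$ may be assumed small.

Let $k_0,k_1,k_2,\ldots$ be the sequence $3,4,5,6,8,10,12,16,\ldots$ defined by
\[
k_{3j}=3\cdot2^j,\qquad k_{3j+1}=4\cdot 2^j,\qquad k_{3j+2}=5\cdot2^j .
\]
It lists the integers $k\geq3$ whose odd part is $1$, $3$ or $5$. For $i\geq2$ let $\pi(i):=i-3$ if $i\equiv1\pmod 3$, and $\pi(i):=i-2$ otherwise. Then $k_i=2k_{i-1}-k_{\pi(i)}$. Let $\nu(k)$ denote the exponent of the largest power of $2$ dividing $k$.

\subsection{Players and Actions}
Every player has an action called \emph{idle}. Every player except the source also has an action called \emph{exit}. The other actions are as follows.
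\begin{itemize}
\item The \emph{source} has one more action, whose probability is $z$.
\item Three \emph{timer} players $\sA,\sB,\sC$ have actions called \emph{stages}, numbered $0,\ldots,3n$. Let $a_i$ be the probability that $\sA$ uses a stage numbered at least $i$, and put $\bar a_i:=1-a_i$. Define $b_i,\bar b_i$ for $\sB$ and $c_i,\bar c_i$ for $\sC$ in the same way. The barred quantities are nondecreasing in $i$.
\item Eight \emph{counter} players form a set $\calP$. Four are \emph{early} and have $\lambda_p:=2$. Four are \emph{late} and have $\lambda_p:=1$. Player $p\in\calP$ has \emph{ticks} $i=0,\ldots,3n$, with probabilities $v_i^p$, and \emph{levels} $j=0,\ldots,n-1$, with probabilities $q_j^p$. Tick $i$ carries the \emph{label} $\nu(k_i)$, and level $j$ carries the label $j$.
\item The \emph{judge} has an \emph{objection} $(j,p)$ for each $0\leq j\leq n$ and $p\in\calP$, with probability $\rho_{j,p}$. Her exit has probability $\rho_*$.
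\end{itemize}
There are $13$ players, each with at most $8n+10$ actions. The eleven timer and counter players form the \emph{machine}. Let $F$ be the sum of their exit probabilities, and let $R:=\sum_{j,p}\rho_{j,p}$.

The quantities $z,a_i,b_i,c_i,v_i^p,q_j^p,\rho_{j,p}$ and the twelve exit probabilities are affine coordinates on $X$. Partial derivatives refer to these coordinates. A player's coordinates all vanish at her idle action. Let $\Sigma$ be the sum of all coordinates other than $z$.

For $p\in\calP$ and $0\leq j<n$, let $w_j^p$ be the probability that $p$ uses an action with label greater than $j$. If $p$ is late, put $\mu_j^p:=w_j^p$. If $p$ is early, let $\mu_j^p$ be the probability that $p$ uses an action with label exactly $j$. Finally, put $\mu_n^p:=0$.

\subsection{The Potential}
The timer is driven by the polynomials
\[
P_0:=1-\Lambda^{12}z,\qquad P_1:=1-\Lambda^{17}z,\qquad
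P_i:=\Lambda^3c_{i-1}\bar b_{\pi(i)}-\bar b_{i-1}\bar c_{i-1}\quad(i\geq2).
\]
For each $p\in\calP$ fix a late player $p'\neq p$ and an early player $p''\neq p$. The levels are driven by
\[
G_j^p:=c_{3j+3}\,w_j^{p'}\big(\bar b_{3j+1}-\eps^{\lambda_p}\bar b_{3j+2}\,w_j^{p''}\big)-\bar b_{3j}.
\]
The potential of the machine is
\[
V:=\sum_{i=0}^{3n}\Big[a_iP_i+(b_i+c_i)(\Lambda^4-\Lambda^7\bar a_i)
+\sum_{p\in\calP}v_i^p\big(\Lambda^{\lambda_p}-\Lambda^3\bar a_i-\Lambda^3b_i\big)\Big]
+\sum_{j=0}^{n-1}\sum_{p\in\calP}q_j^pG_j^p .
\]
The objections are rewarded by
\[
Q_{0,p}:=\eps^{13}-\mu_0^p,\qquad
Q_{j,p}:=\eps^{13}\prod_{r\in\calP}\mu_{j-1}^r-\mu_j^p\quad(1\leq j\leq n).
\]
The full potential is
\begin{equation}\label{eq_U}
U:=V+\sum_{j,p}\rho_{j,p}Q_{j,p}+\Lambda^8(R+2\rho_*)F-z\,(1+\Lambda^{10}\Sigma).
\end{equation}
This is a sum of products of affine functions of distinct players' strategies, so it is affine in each strategy. Let $\Gamma_{n,\Lambda}$ be the identical-interest game with payoff $\Lambda^{13}U$. Its pure payoffs are integers of absolute value $O(\Lambda^{30})$, hence at most $\Lambda^{31}$. Scaling does not change best responses, so we work with $U$.

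\begin{lemma}\label{lem_unique}
The only Nash equilibrium of $\Gamma_{n,\Lambda}$ is the profile $x^*$ in which the source idles and everyone else exits. It is strict, so $\Gamma_{n,\Lambda}$ is regular.
\end{lemma}
\begin{proof}
At every point of $X$ some $Q_{j,p}$ is positive. Otherwise induction on $j$ would give $\mu_j^p>0$ for all $j\leq n$ and all $p$, whereas $\mu_n^p=0$.

Consider an equilibrium. Since $\partial_zU\leq-1$ everywhere, we have $z=0$. Some objection is then strictly better for the judge than idling, so $R+\rho_*=1$. A machine player therefore gains at least $\Lambda^8$ in the third term of \eqref{eq_U} by exiting. When $z=0$, the first two terms are $O(n\Lambda^7)$ in absolute value. Hence exit is her only best response, and $F=11$. As $|Q_{j,p}|\leq1$, exit is now the judge's only best response as well. Thus the equilibrium is $x^*$. The same comparisons give $\BR(x^*)=\{x^*\}$.
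\end{proof}

\section{Fictitious Play in the Games $\Gamma_{n,\Lambda}$}\label{sec_dynamics}
We first study the machine by itself, started with every player idle. In Section~\ref{sec_main}, the true initial condition and the delay will be absorbed into the errors that the following definition allows.

\begin{mydef}\label{def_run}
Let $\tin\in[0,h]$. A \emph{run} is a locally absolutely continuous path $\xi(t)$, $t\geq\tin$, of strategies of the machine players that starts with all of them idle and satisfies $\dot\xi=\beta-\xi$. For almost every $t$, each player's component of $\beta(t)$ must avoid exit and maximize, among her strategies that avoid exit, a linear form $\sum_\omega g_\omega\,\omega$ in her other coordinates $\omega$. The \emph{gains} $g_\omega$ must satisfy
\begin{equation}\label{eq_gain}
g_\omega=\partial_\omega V(\xi(t),\zeta)-\psi_\omega,\qquad
\tfrac12\Lambda^{10}e^{-t}\leq\psi_\omega\leq9\Lambda^{10}e^{-t},
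\end{equation}
where $\zeta$ is some value of $z$ with
\begin{equation}\label{eq_zeta}
0\leq t+\ln\zeta\leq2\min\{1,\Lambda e^{-t}\}.
\end{equation}
We call $\psi_\omega$ the \emph{penalty}.
\end{mydef}

A tick or level with negative gain is not played, since idling is better. The value of stage $i$ to a timer player is the sum of her gains with indices $0,\ldots,i$. If all these gains are positive, she plays only stages $\geq i$. If all her gains with index $\geq i$ are negative, she plays no stage $\geq i$.

Each $b_i$ or $c_i$ occurs in a bounded number of terms of $V$, and $\sum_jq_j^p\leq1$. Hence, everywhere on $X$,
\begin{align}
\partial_{a_i}V&=P_i+\Lambda^7(b_i+c_i)+\Lambda^3\textstyle\sum_pv_i^p,\label{eq_da}\\
\partial_{b_i}V,\ \partial_{c_i}V&=\Lambda^4\big(1-\Lambda^3\bar a_i+O(\eps)\big),\label{eq_db}\\
\partial_{v_i^p}V&=\Lambda^{\lambda_p}-\Lambda^3\bar a_i-\Lambda^3b_i+O(1),\label{eq_dv}\\
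\partial_{q_j^p}V&=G_j^p+\sum_{j'<j}\sum_{r\in\calP}q_{j'}^r\frac{\partial G_{j'}^r}{\partial w_{j'}^p}=O(1).\label{eq_dq}
\end{align}
For the rest of this section we fix a run and evaluate all coordinates along it.

\subsection{The Timer}
We say that a timer player \emph{passes stage $i$ at time $s+O(\eps)$} if she plays no stage $\geq i$ before $s-O(\eps)$ and plays only such stages after $s+O(\eps)$.

\begin{lemma}\label{lem_timer}
There are a number $\ell=5h+O(\eps)$ and times $t_0=15h,\,t_1,\ldots,t_{3n}$ with
\begin{equation}\label{eq_spacing}
t_i-t_{i-1}=(k_i-k_{i-1})\ell+O(\eps),\qquad t_i=k_i\ell+O(n\eps),
\end{equation}
such that $\sA$ passes stage $i$ at time $t_i-3h+O(\eps)$, and $\sB$ and $\sC$ pass it at time $t_i+O(\eps)$. In particular, for all $t\geq\tin$,
\begin{equation}\label{eq_stamps}
\bar a_i=e^{-(t-t_i+3h)_++O(\eps)},\qquad \bar b_i,\ \bar c_i=e^{-(t-t_i)_++O(\eps)} .
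\end{equation}
\end{lemma}
\begin{proof}
We use induction on $i$, and show in addition that the gain of $a_i$ stays positive once $\sA$ has passed stage $i$. After $\sB$ has passed stage $i$, we have exactly $\bar b_i=e^{-(t-t_i^{\sB})}$ for a constant $t_i^{\sB}=t_i+O(\eps)$. Define $t_i^{\sC}$ likewise. Set
\[
t_0:=15h,\qquad t_1:=20h,\qquad t_i:=t_{i-1}^{\sB}+t_{i-1}^{\sC}-t_{\pi(i)}^{\sB}\quad(i\geq2),\qquad s_i:=t_i-3h .
\]

\emph{Spacing.} For $i\geq2$ we have $t_i-t_{i-1}=t_{i-1}-t_{\pi(i)}+O(\eps)$. If $i\not\equiv1\pmod3$, the new gap equals the previous one up to $O(\eps)$. Otherwise it equals the sum of the previous two up to $O(\eps)$, and these two agree up to $O(\eps)$. In both cases the ratios $\ell_i:=(t_i-t_{i-1})/(k_i-k_{i-1})$ satisfy
\[
\ell_i-\ell_{i-1}=O\big(\eps/(k_i-k_{i-1})\big).
\]
The denominators double every three steps, so $\ell_i=5h+O(\eps)$ throughout the induction. When the induction is complete we put $\ell:=\ell_{3n}$. Summing the tail of the same series gives $\ell-\ell_i=O(\eps/(k_i-k_{i-1}))$, and \eqref{eq_spacing} follows.

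\emph{The sign of $P_i$.} We claim that, for every $\zeta$ allowed by \eqref{eq_zeta}, $P_i\leq0$ when $t\leq s_i$, and $P_i$ exceeds the penalty when $t\geq s_i+3\eps$.

For $i\leq1$ we have $P_i=1-e^{s_i}\zeta$. This is nonpositive for $t\leq s_i$. For $t\geq s_i+3\eps$ it is at least $\eps$, while the penalty is at most $9\eps^2$.

Let $i\geq2$. Before time $t_{i-1}-O(\eps)$ we have $c_{i-1}=0$, so $P_i\leq0$. When $|t-t_{i-1}|=O(\eps)$, we have $\bar b_{i-1}\bar c_{i-1}\geq\frac12$ and $\bar b_{\pi(i)}=O(\eps^5)$, so again $P_i\leq0$. At all later times,
\[
P_i=\Lambda^3\bar b_{\pi(i)}\big(c_{i-1}-e^{-(t-s_i)}\big).
\]
This is nonpositive for $t\leq s_i$. For $t\geq s_i+3\eps$ we have $c_{i-1}\geq1-\eps$, because $s_i\geq t_{i-1}+2h-O(\eps)$. Then $P_i\geq\Lambda^2\bar b_0\geq\Lambda^{16}e^{-t}$, which proves the claim.

\emph{Player $\sA$.} By \eqref{eq_da}, the claim and the induction hypothesis, the gains of $a_0,\ldots,a_i$ are positive after time $s_i+3\eps$. From then on $\sA$ plays only stages $\geq i$.

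Let $s$ be the last time up to which all coordinates $a_{i'},b_{i'},c_{i'},v_{i'}^p$ with $i'\geq i$ vanish, and suppose that $s<s_i$. At $(\xi(s),e^{-s})$ the derivatives of $V$ in all these coordinates are nonpositive. This follows from \eqref{eq_da}--\eqref{eq_dv}, since there $P_i\leq0$, $P_1\leq P_0$, and $P_{i'}=-1$ for $i'\geq\max\{i+1,2\}$. Each $\partial_\omega V$ is nonincreasing in $z$, so
\[
g_\omega\leq\partial_\omega V(\xi(t),e^{-t})-\tfrac12\Lambda^{10}e^{-t}.
\]
The right side is continuous in $t$. Hence the gains of these coordinates are negative for a short time after $s$, and the coordinates remain zero. This contradicts the choice of $s$. So $\sA$ passes stage $i$ between $s_i$ and $s_i+3\eps$.

\emph{Players $\sB$ and $\sC$.} The formula for $\bar a_i$ in \eqref{eq_stamps} now holds. Combine it with \eqref{eq_db} and the monotonicity of $\bar a_{i'}$ in $i'$. Before $t_i-O(\eps)$, all gains of $\sB$ and $\sC$ with index $\geq i$ are negative. After $t_i+O(\eps)$, their derivatives with index $\leq i$ are at least $\Lambda^3$, and so the corresponding gains are positive. The constants in this step come only from \eqref{eq_db} and the bound $3\eps$ above. They do not grow with $i$.
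\end{proof}

\subsection{The Counter}
The timer acts only near the times $k_i\ell$. We now show that the counter acts near every multiple of $\ell$ from $3\ell$ up to
\[
T:=(2^{n+1}+\tfrac12)\ell .
\]
For $p\in\calP$ and integers $3\leq k\leq2^{n+1}$, define the \emph{windows}
\[
I_k^p(\eta):=[\,k\ell-\lambda_ph-\eta,\ k\ell+\eta\,].
\]
For $|\eta|\leq\frac1{10}$, windows with different $k$ are disjoint and end before $T$. The same formula with $k>2^{n+1}$ gives intervals that begin after $T$.

\begin{lemma}\label{lem_counter}
There is an $\eta\in(0,\frac1{10}]$ such that the following holds for each $p\in\calP$ up to time $T$. Actions with label $j$ are played only in the windows $I_k^p(\eta)$ with $\nu(k)=j$. Throughout $I_k^p(-\eta)$, player $p$ plays a single action, and its label is $\nu(k)$.
\end{lemma}
\begin{proof}
Say that tick $i$ \emph{owns} the integer $k_i$, and that level $j$ owns $7\cdot2^j,\,9\cdot 2^j,\,11\cdot2^j,\ldots$ Each $k\in[3,2^{n+1}]$ has exactly one owner, whose label is $\nu(k)$. We treat the ticks first, and then the levels in decreasing order. For each action we prove, with a tolerance $\eta$ that grows slightly as we proceed:
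\begin{enumerate}
\item[(a)] up to time $T$, its gain is negative outside the windows $I_k^p(\eta)$ that it owns;
\item[(b)] in each $I_k^p(-\eta)$ that it owns, its gain is positive and exceeds the gains of all levels not yet treated.
\end{enumerate}
The windows are disjoint. So (b) for an action, together with (a) for the actions already treated, shows that it is the only action played in those intervals $I_k^p(-\eta)$. It therefore suffices to prove (a) and (b) with a final tolerance $O(n\eps)$.

\emph{Ticks.} We use \eqref{eq_dv} and \eqref{eq_stamps}. Before $t_i-\lambda_ph-O(\eps)$, the term $\Lambda^3\bar a_i$ makes the gain of tick $i$ negative. After $t_i+O(\eps)$ we have $b_i\geq2\eps$, and the gain is negative again. Let $\kappa$ be a large absolute constant. On $[t_i-\lambda_ph+\kappa\eps,\,t_i-\kappa\eps]$ we have $b_i=0$, and the gain is at least $\kappa/2-O(1)$. For large $\kappa$ this is positive and, by \eqref{eq_dq}, exceeds the gain of every level. By \eqref{eq_spacing}, (a) and (b) hold with a tolerance $O(n\eps)$.

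\emph{Separation of the levels.} Suppose that the ticks and the levels above $j$ have been treated, for all counter players, with tolerance $\eta$. For $j'<j$ we have at all times
\[
c_{3j'+3}\,\bar b_{3j'+1}\leq c_{3j'+3}\,\bar b_{3j'+2}=O(\eps^5\,\bar b_{3j}).
\]
Indeed, either $c_{3j'+3}=0$, or $t\geq t_{3j'+3}-O(\eps)$. In the second case $\bar b_{3j'+2}=O(e^{-\ell}\,\bar b_{3j'+3})$, and $\bar b_{3j'+3}\leq\bar b_{3j}$. By \eqref{eq_dq}, it follows that every level below $j$ has gain at most $O(\eps^5\bar b_{3j})$, and that
\[
\partial_{q_j^p}V=G_j^p+O(\eps^5\,\bar b_{3j}).
\]

\emph{Level $j$.} Put $D:=2^j\ell$, so that $t_{3j+3}=6D+O(n\eps)$. For $t\leq6D-h-1$ we have $c_{3j+3}=0$, and the gain of level $j$ is negative. At later times the penalty is $O(\eps^5\bar b_0)$. The gain divided by $\bar b_{3j}$ then equals
\begin{equation}\label{eq_gate}
c_{3j+3}\,L\,(1-\eps^{\lambda_p}E)-1+O(\eps^5),
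\end{equation}
where, by Lemma~\ref{lem_timer},
\[
L:=w_j^{p'}\,\frac{\bar b_{3j+1}}{\bar b_{3j}}=w_j^{p'}e^{D+O(\eps)},\qquad
E:=w_j^{p''}\,\frac{\bar b_{3j+2}}{\bar b_{3j+1}}=w_j^{p''}e^{D+O(\eps)}.
\]
Note that \eqref{eq_gate} is negative if $L\leq1-\eps$, and also if $\eps^{\lambda_p}E\geq1$.

All actions with label greater than $j$ have been treated. They are played only in the windows of the multiples of $2^{j+1}$, and they fill the corresponding intervals with tolerance $-\eta$. Let $k\in[6\cdot2^j,2^{n+1}]$ be such a multiple, and put $\tau:=k\ell$. The intervals $[\tau-h-1,\,\tau+2D-h-1]$ cover all remaining times up to $T$. We split each of them into three parts, ignoring times after $T$.

On $[\tau-h-1,\,\tau+1]$ we have $w_j^{p''}\geq\frac14$, because the early player $p''$ plays a label greater than $j$ from $\tau-2h+\eta$ to $\tau-\eta$. Hence $\eps^{\lambda_p}E\geq1$, and the gain is negative.

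On $[\tau+2D-2h-1,\,\tau+2D-h-1]$ the late player $p'$ has played no label greater than $j$ since $\tau+\eta$. Hence $L=O(e^{2h-D})=O(\eps^3)$, and the gain is negative.

On $[\tau+1,\,\tau+2D-2h-1]$ both $w_j^{p'}$ and $w_j^{p''}$ have been decaying since $\tau+\eta$, and both were at least $1-O(\eps)$ at time $\tau-\eta$. Writing $s:=\tau+D-t$, we obtain
\[
|\ln L-s|\leq\eta+O(\eps),\qquad|\ln E-s|\leq\eta+O(\eps).
\]
Let $\eta':=\eta+\kappa\eps$, with $\kappa$ a large absolute constant. If $s\leq-\eta'$, then $L\leq1-\eps$. If $s\geq\lambda_ph+\eta'$, then $\eps^{\lambda_p}E\geq1$. So the gain is negative outside $I_{k+2^j}^p(\eta')$. The numbers $k+2^j$ are those owned by level $j$, and (a) follows.

If $\eta'\leq s\leq\lambda_ph-\eta'$, then
\[
L^{-1}+\eps^{\lambda_p}E\leq e^{\eta+O(\eps)}\big(e^{-s}+e^{s-\lambda_ph}\big)\leq e^{-\kappa\eps+O(\eps)}+O(\eps)\leq1-3\eps .
\]
The middle inequality holds because a convex function of $s$ is largest at an endpoint. Thus $L>1$ and $L(1-\eps^{\lambda_p}E)\geq1+3\eps$. Also $c_{3j+3}\geq1-\eps$, since $t\geq t_{3j+3}+2h$. By \eqref{eq_gate} the gain is at least $\eps\bar b_{3j}$, which exceeds the gains of the lower levels. This proves (b).

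Each level adds $\kappa\eps$ to the tolerance, so the final tolerance is $O(n\eps)$.
\end{proof}

\subsection{The Objections}
Some objection has a positive reward at every point of $X$. Along a run, however, the rewards are very small.

\begin{lemma}\label{lem_judge}
For $\tin\leq t\leq T$ and every objection $(j,p)$, we have $Q_{j,p}(\xi(t))\leq O(\Lambda^9e^{-t})$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq_Q}
Q_{j,p}\leq\eps\,e^{-2^{j+1}\ell}-\mu_j^p .
\end{equation}
For $j=0$ this follows from $\ell=5h+O(\eps)$. Let $j\geq1$. By Lemma~\ref{lem_counter}, the actions counted in $\mu_{j-1}^r$ are played only in the windows of odd multiples of $2^{j-1}$ if $r$ is early, and only in those of even multiples if $r$ is late. Windows of the two kinds are more than $2^{j-1}\ell-3h$ apart. The interval of that length ending at $t$ therefore misses all windows of one kind. So four of the eight factors $\mu_{j-1}^r(t)$ are at most $\Lambda^3e^{-2^{j-1}\ell}$. (They are zero if the interval begins before $\tin$.) The product is at most $\Lambda^{12}e^{-2^{j+1}\ell}$, which gives \eqref{eq_Q}.

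If $t\leq(2^{j+1}+2)\ell$, then \eqref{eq_Q} gives $Q_{j,p}\leq\eps e^{2\ell}e^{-t}=O(\Lambda^9e^{-t})$. This case includes all $t\leq T$ when $j=n$.

Otherwise $j<n$. The integers $k$ whose label $\nu(k)$ is counted in $\mu_j^p$ form a residue class modulo $2^{j+1}$. The interval $(t/\ell-2^{j+1},\,t/\ell]$ contains such a $k$, and $3\leq k\leq2^{n+1}$. Lemma~\ref{lem_counter} gives $\mu_j^p(t)\geq\frac12e^{-(t-k\ell)}\geq\frac12e^{-2^{j+1}\ell}$, so $Q_{j,p}<0$.
\end{proof}

\section{Main Result}\label{sec_main}
\begin{theorem}\label{thm_main}
There is an absolute constant $\Lambda_0$ such that the following holds for all integers $n\geq2$ and $\Lambda\geq\Lambda_0n$. The identical-interest game $\Gamma_{n,\Lambda}$ has $13$ players, at most $8n+10$ actions per player, integer payoffs of absolute value at most $\Lambda^{31}$, and exactly one Nash equilibrium $x^*$, which is strict. Let $x_0\in X$ be any initial condition with $z\geq1/\Lambda$. Then:
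\begin{enumerate}
\item[(i)] Every FP process from $x_0$ satisfies $\|\vx(t)-x^*\|\geq\frac12$ for $1\leq t\leq2^n$. Hence any constant in \eqref{eq_rate} satisfies
\[
c(\Gamma_{n,\Lambda},x_0)\geq\tfrac12\exp(2^n).
\]
\item[(ii)] Discrete-time FP from $x_0$, with any tie-breaking, satisfies $\|x[r]-x^*\|\geq\frac12$ for $3\leq r\leq\exp(2^n)$.
\item[(iii)] In both cases, each counter player changes action at least $2^n$ times over the course of the process.
\end{enumerate}
\end{theorem}

The initial conditions with $z\geq1/\Lambda$ make up a fraction $1-1/\Lambda$ of $X$ in Lebesgue measure. They include the uniform profile and half of the pure profiles. Taking $\Lambda=\lceil\Lambda_0n\rceil$ and $m=8n+10$ gives the lower bounds stated in the introduction.

\begin{proof}
The properties of the game were established in Section~\ref{sec_games}. Let $\vx$ be a delayed FP process from $x_0$, and let $z_0$ be the initial value of $z$. The source always idles. Shift time so that the process starts at $\tin:=\ln(1/z_0)\in[0,h]$. Then $z(t)=e^{-t}$. The delay is at most $2e^{-(t-\tin)}\leq2\min\{1,\Lambda e^{-t}\}$, so $\zeta:=z(\theta(t))$ satisfies \eqref{eq_zeta}.

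For the twelve other players, let $\xi$ solve $\dot\xi=\beta-\xi$ with the same $\beta$ as $\vx$, but with everyone idle at time $\tin$. The difference $\vx-\xi$ decays like $e^{-(t-\tin)}$. Taking the delay into account, each of these players' strategies in $\vx(\theta(t))$ and in $\xi(t)$ are at $\ell^1$-distance $O(\Lambda e^{-t})$.

For a coordinate $\omega\neq z$, the derivative $\partial_\omega U$ is a nonpositive multiple of $z$ plus a function of the other strategies. That function is affine in each strategy and is $O(\Lambda^8)$ on $X$, so it is $O(\Lambda^8)$-Lipschitz in the $\ell^1$-distance. Therefore
\begin{equation}\label{eq_compare}
\partial_\omega U\big(\vx(\theta(t))\big)=\partial_\omega U(\xi(t),\zeta)+O(\Lambda^9e^{-t})
\leq\partial_\omega U(\xi(t),e^{-t})+\kappa\Lambda^9e^{-t}
\end{equation}
for an absolute constant $\kappa$.

Let $s\in[\tin,\infty]$ be the supremum of the times up to which $R=\rho_*=F=0$ along $\xi$. Up to time $s$, every machine coordinate other than an exit satisfies $\partial_\omega U(\xi,\zeta)=\partial_\omega V(\xi,\zeta)-\Lambda^{10}\zeta$. Since $e^{-t}\leq\zeta\leq e^2e^{-t}$, \eqref{eq_compare} shows that the machine part of $\xi$ obeys Definition~\ref{def_run} up to time $s$.

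If $s$ is finite, extend this piece to a run on $[\tin,\infty)$ by using $\zeta=e^{-t}$ and $\psi_\omega=\Lambda^{10}e^{-t}$ after $s$. An extension exists because this differential inclusion is upper semicontinuous with nonempty compact convex values \cite{AC}. Let $\ell$ and $T$ be the numbers attached to the resulting run.

We claim that $s\geq T$. Suppose not. At $(\xi(s),e^{-s})$, the derivative of $U$ in each exit coordinate is $-\Lambda^{10}e^{-s}$. Its derivative in $\rho_{j,p}$ is $Q_{j,p}-\Lambda^{10}e^{-s}$. By Lemma~\ref{lem_judge}, the right side of \eqref{eq_compare} is negative at time $s$ for all exits and objections. By continuity it stays negative for a short time afterwards. During that time these actions are worse than idling and are not played. This contradicts the definition of $s$.

So nobody exits before time $T$, and $T-\tin\geq2^n$. In the original time variable, the judge's exit probability is at most $e^{-t}$ for $t\leq2^n$, while it equals $1$ at $x^*$. This proves (i) and (ii). Finally, consecutive integers have different values of $\nu$. By Lemma~\ref{lem_counter}, each counter player changes action at least $2^{n+1}-3\geq2^n$ times, which is (iii).
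\end{proof}

\begin{remark}
The examples cannot be removed by discarding a null set of games. A sufficiently small perturbation of the potential is absorbed by the error term in \eqref{eq_compare} on the bounded time interval that the proof uses. It also preserves the property of having a unique, strict equilibrium, because the equilibrium correspondence is upper semicontinuous and $x^*$ remains the only best response near $x^*$. Thus (i)--(iii) hold on an open set of regular potential games, though possibly a very small one.
\end{remark}

\begin{remark}
Like \eqref{eq_rate}, Theorem~\ref{thm_main} concerns the distance to equilibrium. Consider instead the largest gain from a deviation,
\[
g(x):=\max_{p}\max_{y\in Y_p}U(y,x_{-p})-U(x).
\]
Along an FP process $\frac{d}{dt}U\geq g$. So if $|U|\leq M$, the total time with $g>\delta$ is at most $2M/\delta$, and no analogue of (i) holds for approximate equilibria of inverse polynomial accuracy. The bounds of \cite{PPSC,APPS} do apply to approximate equilibria, and we do not improve them in that sense.
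\end{remark}

We now show that the growth in Theorem~\ref{thm_main}(i) is close to the worst possible for games with a unique, strict equilibrium.

\begin{theorem}\label{thm_upper}
Let $\Gamma$ be a potential game with $S:=\sum_p|Y_p|$ actions in total, whose potential takes integer values in $[-M,M]$, where $M\geq2$. Suppose that $\Gamma$ has exactly one Nash equilibrium $x^*$, and that it is strict. Then \eqref{eq_rate} holds for every FP process, with
\[
\ln c\leq S^{O(S)}(\ln M)^2 .
\]
\end{theorem}

For $13$ players, at most $m$ actions each and polynomially bounded $M$, this reads $\ln c\leq2^{O(m\log m)}$. The proof bounds the measure of a set of near-critical values, in the manner of Yomdin's quantitative Sard theorem \cite{yomdin}. It uses the following case of effective quantifier elimination \cite[Theorem 14.16]{BPR}.

\emph{Consider a formula over the reals with one block of $k$ quantified variables, at most three free variables, and at most $s$ polynomials of degree at most $s$, where $s\geq2$. It is equivalent to a quantifier-free formula with $s^{O(k)}$ polynomials of degree $s^{O(k)}$. If the original coefficients are integers with at most $b$ bits, the new ones are integers with at most $b\,s^{O(k)}$ bits.}

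\begin{proof}[Proof of Theorem~\ref{thm_upper}]
Let $W\subset X$ be the set where every player gives her equilibrium action probability greater than $1-1/(8SM)$. Against $x^*$, a deviation loses at least $1$. Against any profile it gains at most $2M$. Hence $\BR=\{x^*\}$ on $W$. A process that enters $W$ stays there, and its distance to $x^*$ then decays like $e^{-t}$. Since $X$ has diameter at most $\sqrt{2S}$, it suffices to bound the time spent outside $W$.

Let $\gamma>0$ be the minimum of $g$ on the compact set $X\setminus W$. The half-line $[\gamma,\infty)$ is the set of $\delta$ for which some $x\in X\setminus W$ has $g(x)\leq\delta$. By quantifier elimination, $\gamma$ is a root of a nonzero integer polynomial whose coefficients have $S^{O(S)}\ln M$ bits. Cauchy's root bound gives
\begin{equation}\label{eq_gamma}
\ln(1/\gamma)\leq S^{O(S)}\ln M .
\end{equation}

For $0<\delta\leq2M$, let $J_\delta:=U(\{g\leq\delta\})\subset\mathbb{R}$. We claim that its Lebesgue measure satisfies
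\begin{equation}\label{eq_sard}
|J_\delta|\leq S^{O(S)}\,\delta\,\big(1+\ln(2M/\delta)\big).
\end{equation}
On a nonempty compact set, almost every linear function has a unique minimizer. By Fubini's theorem, some linear function $\phi$ has a unique minimizer $\sigma(u)$ on $\{g\leq\delta,\ U=u\}$ for almost every $u\in J_\delta$. The exceptional set is semialgebraic, hence finite. The curve $\sigma$ is semialgebraic, hence continuously differentiable away from finitely many points.

Fix a player $p$ and an action $y\in Y_p$, and write $\sigma_{p,y}$ for the corresponding component of $\sigma$. One elimination describes the image of $\{g\leq\delta\}$ under $x\mapsto(U(x),\phi(x),x_{p,y})$ by $S^{O(S)}$ polynomials of degree $S^{O(S)}$. Two further eliminations, of at most two variables each, select the points that minimize $\phi$ for a given value of $U$ and then discard $\phi$. The result is a planar set with a description of size $S^{O(S)}$. It agrees with the graph of $\sigma_{p,y}$ off finitely many vertical lines, so it has empty interior. It therefore lies in the zero set of the product of the nonzero polynomials describing it. Consequently $\sigma_{p,y}$ takes each value, with finitely many exceptions, at most $S^{O(S)}$ times.

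Put $\alpha_{p,y}:=U(y,\sigma_{-p})-U(\sigma)$. We have $\alpha_{p,y}\leq\delta$ and $\sum_y\sigma_{p,y}\alpha_{p,y}=0$. It follows that $|\alpha_{p,y}|\leq\min\{2M,\delta/\sigma_{p,y}\}$. Differentiating $U(\sigma(u))=u$ and using $\sum_y\sigma_{p,y}'=0$ gives $1=\sum_{p,y}\alpha_{p,y}\sigma_{p,y}'$. Integrating over $J_\delta$ and changing variables in each term, we get
\[
|J_\delta|\leq S^{O(S)}\int_0^1\min\{2M,\delta/s\}\,ds,
\]
which is \eqref{eq_sard}.

Along an FP process, $U$ is nondecreasing and $\frac{d}{dt}U\geq g$. While $\delta/2<g\leq\delta$, its value lies in $J_\delta$ and grows at rate at least $\delta/2$. The total time spent in this range is therefore at most $2|J_\delta|/\delta$. Sum over the values $\delta=2M,M,M/2,\ldots$ that are at least $\gamma$. By \eqref{eq_sard}, the time spent outside $W$ is at most $S^{O(S)}(1+\ln(2M/\gamma))^2$. Now \eqref{eq_gamma} completes the proof.
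\end{proof}

\section{Conclusions}\label{sec_concl}
The exponential rate of FP in regular potential games cannot be turned into a polynomial bound on the convergence time. With $13$ players, polynomially bounded integer payoffs and a unique, strict equilibrium, the constant in the rate can be doubly exponential in the number of actions, from most initial conditions. For this class of games, the worst case of $\ln\ln c$ lies between $\Omega(m)$ and $O(m\log m)$. We have not tried to minimize the number of players, and we do not know whether three suffice.

\end{document}
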